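# Double Freezing of the Characteristic Polynomial along the Deformation from Normal to Hermitian Random Matrix Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N\times N$ random normal matrices whose eigenvalues fill a polynomial curve of bounded degree, and we flatten the curve onto a segment in a nondegenerate way. Suppose that the droplet has thickness $s=N^{-\alpha+o(1)}$, where $0\le\alpha\le1$ and $Ns\ge(\log N)^9$, and that the cut-off contains no competing well. We prove that the maximum of the centered log-modulus of the characteristic polynomial is $(\alpha+(1-\alpha)/\sqrt2+o(1))\log N$ in probability. For $0<\alpha<1$ this is strictly below the first-moment prediction, and the free energy of the bulk freezes twice, at the Hermitian and at the Ginibre critical temperature. The elliptic Ginibre ensemble is included. The main step is a theorem for uniform droplets with no boundary regularity. It gives the leading-order extremes on a subset of one bulk component in terms of its scale-dependent dimension, assumed not to decrease towards small scales. If the degree may grow with $N$, any number of freezing transitions can occur.

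## 1. Introduction and Statement of Results

The eigenvalues of a random normal matrix $M$ with potential $V$ and spectrum in a compact set $\Sigma$ have joint density proportional to
$$\prod_{i<j}|z_i-z_j|^2\prod_{i=1}^Ne^{-NV(z_i)},\qquad z_i\in\Sigma. \tag{1}$$
For the potentials of Wiegmann and Zabrodin [1] and small $t_0$, Elbau and Felder [2] proved that the eigenvalues fill uniformly the interior $D$ of a polynomial curve. The equilibrium measure is $d\mu=(\pi t_0)^{-1}\chi_D\,d^2z$, where $\pi t_0$ is the area of the droplet $D$. Veneziani, Pereira and Marchetti [3] deformed such curves into a segment and obtained the semicircle law in the limit.

The deformation in [3] was followed at the level of $\mu$ and of its potential $U^\mu(z)=\int\log|z-w|^{-1}d\mu(w)$. Here we let it proceed while $N\to\infty$, and we follow the fluctuation of the potential,
$$X(z)=\log|\det(z-M)|+NU^\mu(z). \tag{2}$$

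The extremes of such fields have been much studied since the conjectures of Fyodorov, Hiary and Keating [4]. These predict that the growth exponent of $\int e^{\beta X}d\mu$ is quadratic in $\beta$ up to a critical value and affine beyond it, a phenomenon called *freezing*. It was proved for random unitary matrices in [5].

The two ends of the deformation behave differently. For the Gaussian Hermitian ensemble the maximum of $X$ is asymptotic to $\log N$ and the critical value is $\beta=2$ [6, 7]. In the bulk of the Ginibre ensemble they are $(\log N)/\sqrt2$ and $\beta=2\sqrt2$ [8]; see [9, 10] for other gases with a fixed droplet. We determine how one behavior turns into the other.

**Deformed Curves.** Fix $n\geq1$ and $c_0,C_0>0$. For each $N$ let $s\in(0,1]$ and
$$h(w)=w+\frac1w+s\,b(w),\qquad b(w)=\sum_{j=0}^nb_jw^{-j},\qquad |b_j|\le C_0. \tag{3}$$
Both $s$ and the $b_j\in\mathbb C$ may depend on $N$. We assume the nondegeneracy condition
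$$\operatorname{Re}\frac{h(w)-h(w')}{w-w'}\ge c_0s,\qquad |w|=|w'|=1. \tag{4}$$
Then $\gamma=h(\{|w|=1\})$ is a simple analytic curve, and its interior $D$ has area $\pi t_0\asymp s$. If we write $h=w+\sum a_jw^{-j}$, then (4) follows from $1-\sum j|a_j|\ge c_0s$, a quantitative form of the condition used in [3].

**Deformed Ensembles.** Let $S$ be the Schwarz function of $\gamma$, and let $p'$ be its polynomial part at infinity. The Elbau–Felder potential of $\gamma$ is
$$V(z)=\frac1{t_0}\big(|z|^2-2\operatorname{Re}p(z)\big).$$
The function $E=V+2U^\mu$ is constant on $D$, and we choose $p(0)$ so that this constant is zero. The distance between neighboring eigenvalues is of order
$$\ell=\sqrt{t_0/N}.$$
We assume that $\Sigma$ lies in a fixed disk and contains the $\ell$-neighborhood of $D$. We also assume that it contains no competing well: for each $\delta>0$ and all large $N$,
$$NE(z)\ge\log N\qquad\text{if } z\in\Sigma,\ \operatorname{dist}(z,D)\ge\delta. \tag{5}$$
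By Proposition 6, a neighborhood of $D$ of small fixed width has these properties.

**Theorem 1.** *Consider a deformed ensemble with $Ns\ge(\log N)^9$ and $\log(1/s)/\log N\to\alpha\in[0,1]$. Let $G=\{z\in D:\operatorname{dist}(z,\gamma)>\ell(\log N)^4\}$. Then $\mu(G)\to1$, and the following limits hold in probability.*

*1) The maximum over the whole plane satisfies*
$$\frac{1}{\log N}\max_{z\in\mathbb C}X(z)\longrightarrow m_\alpha=\alpha+\frac{1-\alpha}{\sqrt2}.$$

*2) For every $\beta>0$,*
$$\frac{\log\int_Ge^{\beta X}d\mu}{\log N}\longrightarrow
\begin{cases}(1+\alpha)\beta^2/8,&\beta\le2,\\ \alpha(\beta-1)+(1-\alpha)\beta^2/8,&2\le\beta\le2\sqrt2,\\ m_\alpha\beta-1,&\beta\ge2\sqrt2.\end{cases}$$

*3) For every $0\le y<m_\alpha$,*
$$-\frac{\log\mu\{z\in G:X(z)\ge y\log N\}}{\log N}\longrightarrow
\begin{cases}2y^2/(1+\alpha),&y\le(1+\alpha)/2,\\ \alpha+2(y-\alpha)^2/(1-\alpha),&y>(1+\alpha)/2.\end{cases}$$

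**Remark 1.** The droplet consists of about $N$ cells of size $\ell$. On each, $X$ behaves like a Gaussian variable of variance $\frac{1+\alpha}4\log N$. A first-moment count therefore predicts the maximum $\sqrt{(1+\alpha)/2}\,\log N$. This is correct at $\alpha=0$ and $\alpha=1$, and strictly too large in between. The reason is that the droplet is one-dimensional above the scale $s$ and two-dimensional below it, and the two ranges of scales freeze separately. The formulas are those of Derrida's generalized random energy model with two levels [11, 12].

**Remark 2.** The closest earlier result in this regime is due to Akemann, Duits and Molag [13]. For the elliptic Ginibre ensemble, they show that variances of mesoscopic linear statistics change from Hermitian to Ginibre type at the scale $s$. To our knowledge, Theorem 1 is new for every $\alpha>0$, even for that ensemble.

Theorem 1 will be deduced from a result in which the boundary plays no role.

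**Uniform Droplets.** For each $N$, let $D$ be any open set of area $\pi t_0>0$, and let $\Sigma\supset\overline D$ be a compact subset of a fixed disk. Let $V$ be continuous on $\Sigma$. We call (1) a uniform droplet ensemble if $E=V+2U^\mu$ vanishes on $D$ and is nonnegative on $\Sigma$. Set
$$L=\log(1/\ell),\qquad r=\ell L^3,\qquad \lambda_N=\min_f\int_\Sigma|f|^2e^{-NV}d^2z,\qquad c_N=\tfrac12\log(\lambda_N/\ell),$$
where $f$ runs over the monic polynomials of degree $N$. A *bulk component* $\Omega$ is a connected component of $\{z:\operatorname{dist}(z,\mathbb C\setminus D)>5r\}$.

**Dimension Function.** Let $d:[0,1]\to[1,2]$ be nondecreasing, and put $A(x)=\int_0^xd$. Borel sets $G=G_N$ of positive area $|G|$ have dimension function $d$ if:

- (a) The $\ell$-neighborhood $G^+$ of $G$ lies in one bulk component $\Omega$, whose diameter is bounded below.
- (b) For each $x\in(0,1]$, at most $e^{(A(x)+o(1))L}$ disks of radius $\ell^x$ are needed to cover $G$. No disk of that radius contains more than a fraction $e^{-(A(x)+o(1))L}$ of the area of $G$.
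- (c) The disks of radius $r$ contained in $G$ cover at least half of its area.

For $v\in[0,\infty]$ define
$$y(v)=\int_0^1\min\big(v,\sqrt{d(x)}\big)\,dx,\qquad J(v)=\int_0^1\min\big(v^2,d(x)\big)\,dx .$$

**Theorem 2.** *In a uniform droplet ensemble, let $G$ have dimension function $d$. Then, in probability:*

*1) $L^{-1}\sup_G(X-c_N)\to y(\infty)$.*

*2) $L^{-1}\log\big(|G|^{-1}\int_Ge^{2v(X-c_N)}d^2z\big)\to2v\,y(v)-J(v)$ for $0\le v<\infty$.*

*3) $L^{-1}\log\big(|\{z\in G:X-c_N\ge y(v)L\}|/|G|\big)\to-J(v)$ whenever $y(v)<y(\infty)$.*

Section 2 collects standard tools. Section 3 proves the key estimate, which bounds the mean electric field by a purely local quantity. Section 4 integrates this estimate along paths inside the droplet and obtains Gaussian exponential moments (Theorem 3). Theorem 2 is proved in Section 5 and Theorem 1 in Section 6. Examples are given in Section 7 and open questions in Section 8. A topological lemma is proved in Appendix A.

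## 2. Basic Setting

Sections 2–5 concern an arbitrary uniform droplet ensemble, with $N$ large. The letters $c,C$ denote positive constants independent of $N$. We write $\sigma_\rho$ for the uniform probability measure on the disk $B(0,\rho)$.

### 2.1 Charged Ensembles

Let $\nu$ be a compactly supported signed measure with bounded density. Then
$$X(\nu):=\int X\,d\nu=-\sum_iU^\nu(z_i)+N\int U^\nu d\mu. \tag{6}$$
Let $\mathbb E_\nu$ denote expectation for the law (1) tilted by $e^{X(\nu)}$. The tilt replaces $NV$ by $Q=NV+U^\nu$.

Let $k_N$ be the reproducing kernel of the polynomials of degree less than $N$ in $L^2(\Sigma,e^{-Q})$. Thus $k_N(z,z)=\max|f(z)|^2/\|f\|^2$ over such polynomials. The tilted process is determinantal, with intensity $R_\nu(z)=k_N(z,z)e^{-Q(z)}$ on $\Sigma$. Given an eigenvalue at $z$, the others have intensity measure $R_\nu\,d^2w-d\mathsf b_z$, where $\mathsf b_z$ is the probability measure
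$$d\mathsf b_z(w)=\frac{|k_N(w,z)|^2}{k_N(z,z)}e^{-Q(w)}\chi_\Sigma(w)\,d^2w .$$

Let $\lambda_N^\nu$ be defined like $\lambda_N$, with the weight $e^{-Q}$. Integrating out $N$ of $N+1$ particles gives the classical identity
$$\mathbb E_\nu|\det(z-M)|^2=\lambda_N^\nu\,k_{N+1}(z,z). \tag{7}$$
Apply (7) to $N-1$ particles with the same weight. It shows that $\partial_z\log k_N(z,z)$ is the conditional mean of $\sum(z-z_i)^{-1}$ over the other eigenvalues, given one at $z$. Hence
$$\int\frac{R_\nu(w)}{z-w}\,d^2w=\partial_z\log k_N(z,z)+\int\frac{d\mathsf b_z(w)}{z-w}. \tag{8}$$
This is a form of Ward's equation [14, 15].

### 2.2 Estimates for Weighted Polynomials

The function $-2NU^\mu$ is subharmonic, with $\partial\bar\partial(-2NU^\mu)=\ell^{-2}\chi_D$. So $w\mapsto X(w)+|w-z|^2/2\ell^2$ is subharmonic in the plane. For $\beta\geq0$ this gives
$$X(z)\le X*\sigma_\rho(z)+\frac{\rho^2}{4\ell^2},\qquad e^{\beta X(z)}\le\frac{C_\beta}{\ell^2}\int_{B(z,\ell)}e^{\beta X}d^2w. \tag{9}$$
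Likewise, if $B(z,\ell)\subset\Sigma$ and $\partial\bar\partial V=1/t_0$ on that disk, every polynomial $f$ satisfies
$$|f(z)|^2e^{-NV(z)}\le\frac C{\ell^2}\int_{B(z,\ell)}|f|^2e^{-NV}d^2w. \tag{10}$$

We use Hörmander's estimate in the following form. For every smooth $\varphi$ with compact support in $D$, there is a solution of $\bar\partial\psi=\varphi$ in $\mathbb C$ with
$$\int_{\mathbb C}|\psi|^2e^{2NU^\mu}d^2z\le2\ell^2\int_D|\varphi|^2e^{2NU^\mu}d^2z. \tag{11}$$
To obtain it, apply [16, Lemma 4.4.1] to a mollification of $-2NU^\mu+\varepsilon|z|^2$ and pass to a weak limit. The solution is holomorphic near infinity, and (11) forces $\psi=O(|z|^{N-2})$ there.

## 3. Screening

**Lemma 1.** *There are absolute constants $\delta_0,C>0$ with the following property. Let $B=B(z,\rho)\subset D$ with $\rho\ge\ell$. Suppose that the density of $\nu$ is at most $\kappa$ in absolute value on $B$, and that*
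$$\delta:=\kappa\rho^2+\exp\Big(\sup_\Sigma|U^\nu|-\frac{\rho^2}{8\ell^2}\Big)\le\delta_0 .$$
*Then*
$$|\pi\ell^2R_\nu(z)-1|\le C\delta,\qquad \big|\nabla\big(\mathbb E_\nu X-\tfrac12U^\nu\big)(z)\big|\le C\delta/\ell. \tag{12}$$

The first bound comes from the usual construction of peak polynomials. The point of the lemma is the second bound. Each term on the right of (8) is controlled only up to $\sqrt\delta/\ell$, which would be insufficient, but the two errors cancel.

*Proof.* Take $z=0$ and set $\eta(w)=\int_B\log(\rho/|w-\zeta|)\,d\nu(\zeta)$. Then $|\eta|\le C\delta$ on $B$ and $|\nabla\eta(0)|\le C\kappa\rho\le C\delta/\ell$. On $B$ we can write
$$Q(w)=|w|^2/\ell^2+2\operatorname{Re}g(w)+\eta(w)$$
with $g$ holomorphic. Let $d\mathsf n=(\pi\ell^2)^{-1}e^{-|w|^2/\ell^2}\chi_B\,d^2w$. This measure is rotation invariant, and its mass is $\mathsf n(B)=1-O(\delta)$.

*Lower bound on the density.* Choose a cutoff $0\le\chi\le1$ supported in $B$, equal to $1$ on $B(0,\rho/2)$, with $|\nabla\chi|\le C/\rho$. Solve $\bar\partial\psi=e^g\bar\partial\chi$ by (11). Since $E\ge0$ on $\Sigma$ and $E=0$ on $B$, the norm of $\psi$ in $L^2(\Sigma,e^{-Q})$ satisfies
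$$\|\psi\|^2\le C\ell^2\exp\Big(2\sup_\Sigma|U^\nu|-\frac{\rho^2}{4\ell^2}\Big)\le C\ell^2\delta^2 .$$
The mean value inequality for $\psi e^{-g}$ on $B(0,\ell/2)$ gives $|\psi(0)|e^{-Q(0)/2}\le C\delta$. Therefore $f=\chi e^g-\psi$ is a polynomial of degree less than $N$ with
$$|f(0)|e^{-Q(0)/2}\ge1-C\delta,\qquad\|f\|^2\le\pi\ell^2(1+C\delta).$$
It follows that $\pi\ell^2R_\nu(0)\ge1-C\delta$.

*Shape of the kernel.* Put $F(w)=e^{g(0)-g(w)}k_N(w,0)/k_N(0,0)$, so that $F(0)=1$. On $B$,
$$d\mathsf b_0=\pi\ell^2R_\nu(0)\,e^{\eta(0)-\eta}\,|F|^2\,d\mathsf n .$$
Rotation invariance gives $\int|F|^2d\mathsf n=\mathsf n(B)+\int|F-1|^2d\mathsf n$. Since $\mathsf b_0$ has mass one, the lower bound just proved implies
$$\pi\ell^2R_\nu(0)\le1+C\delta,\qquad\int|F-1|^2d\mathsf n\le C\delta,\qquad\mathsf b_0(\mathbb C\setminus B)\le C\delta. \tag{13}$$
In particular, the first bound in (12) holds and $|F'(0)|\le C/\ell$.

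*The cancellation.* Every holomorphic $f$ on $B$ satisfies $\int|f|^2|w|^{-1}d\mathsf n\le C\ell^{-1}\int|f|^2d\mathsf n$. To see this, bound $|f|$ on $B(0,\ell/2)$ by the mean value inequality. Hence (13) gives
$$\int\frac{d\mathsf b_0}{w}=\int\frac{|F|^2}{w}\,d\mathsf n+O(\delta/\ell).$$
Expand $|F|^2=1+\overline{(F-1)}+(F-1)+|F-1|^2$. The first two terms contribute zero, by rotation invariance. The third contributes $\mathsf n(B)F'(0)$, and the fourth $O(\delta/\ell)$. Thus $\int w^{-1}d\mathsf b_0=F'(0)+O(\delta/\ell)$.

On the other hand, $\partial_z\log k_N(z,z)$ equals $F'(0)+g'(0)$ at $z=0$. So $F'(0)$ drops out of (8), leaving
$$\int\frac{R_\nu(w)}{0-w}\,d^2w=g'(0)+O(\delta/\ell)=\partial Q(0)+O(\delta/\ell).$$
The left side is $2\partial\,\mathbb E_\nu X(0)-2N\partial U^\mu(0)$, and $Q=-2NU^\mu+U^\nu$ on $B$. This proves the second bound. $\Box$

## 4. Gaussian Exponential Moments

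Fix a bulk component $\Omega$, and let $Y=X*\sigma_r$. For signed measures on $\Omega$ write $Y(\omega)=\int Y\,d\omega$ and
$$\langle\omega,\omega'\rangle=\iint\log\frac1{|z-w|}\,d(\omega*\sigma_r)(z)\,d(\omega'*\sigma_r)(w).$$
The kernel $\langle\delta_z,\delta_w\rangle$ equals $-\log|z-w|$ when $|z-w|\ge2r$. In all cases it equals $-\log\max(r,|z-w|)+O(1)$.

**Theorem 3.** *Fix $\Theta>0$. Let $\omega_0,\omega_1$ be signed measures on $\Omega$ with the same total mass and with total variations at most $\Theta$. Then, uniformly in these measures and in the shape of $D$,*
$$\log\mathbb Ee^{Y(\omega_1)}-\tfrac14\langle\omega_1,\omega_1\rangle=\log\mathbb Ee^{Y(\omega_0)}-\tfrac14\langle\omega_0,\omega_0\rangle+O(1/L).$$
*In particular, if $\omega_1$ is neutral, that is, of total mass zero, then $\log\mathbb Ee^{Y(\omega_1)}=\frac14\langle\omega_1,\omega_1\rangle+O(1/L)$.*

For a fixed droplet, exponential moments are derived from Ward identities in [8, 10]. What we need here is the uniformity in the shape.

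*Proof.* Let $\omega$ have total variation at most $\Theta$, and put $\nu=\omega*\sigma_r$. Then $\sup_\Sigma|U^\nu|\le CL$. Apply Lemma 1 with $\rho=\ell L$. At every $z$ within distance $3r$ of $\Omega$ we obtain
$$\big|\nabla(\mathbb E_\nu X-\tfrac12U^\nu)(z)\big|\le\frac C\ell\Big(L^{-4}|\omega|(B(z,2r))+e^{-L^2/9}\Big). \tag{14}$$

Let $\Omega'$ be the $r$-neighborhood of $\Omega$. It is connected, so the edges of the squares of the grid $r\mathbb Z^2$ that meet $\Omega'$ form a connected graph. Any two points of $\Omega'$ are therefore joined by a self-avoiding path in this graph, together with two segments inside squares. This path stays within $3r$ of $\Omega$. Its total length is at most $C/r$, and its length inside any disk of radius $2r$ is at most $Cr$.

Integrate (14) along the path and use Fubini's theorem. The oscillation of $\mathbb E_\nu X-\frac12U^\nu$ on $\Omega'$ is then at most
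$$C\ell^{-1}\big(L^{-4}\Theta r+r^{-1}e^{-L^2/9}\big)=O(1/L).$$

Now take $\omega_t=(1-t)\omega_0+t\omega_1$ and $\nu_t=\omega_t*\sigma_r$. We have
$$\frac d{dt}\Big(\log\mathbb Ee^{Y(\omega_t)}-\tfrac14\langle\omega_t,\omega_t\rangle\Big)=\int\big(\mathbb E_{\nu_t}X-\tfrac12U^{\nu_t}\big)\,d(\nu_1-\nu_0).$$
This is $O(1/L)$, because $\nu_1-\nu_0$ is neutral and carried by $\Omega'$. $\Box$

The next result removes the smoothing from upper bounds.

**Proposition 1.** *Fix $\beta\ge0$. Uniformly for $z\in\Omega$ and for neutral $\omega$ on $\Omega$ of bounded total variation,*
$$\log\mathbb E\exp\big(Y(\omega)+\beta(X(z)-Y(z))\big)\le\tfrac14\langle\omega,\omega\rangle+o(L).$$

*Proof.* Let $r'=\ell L^{1/3}$ and $\nu=\delta_z*(\sigma_{r'}-\sigma_r)$. By (9), $X(z)-Y(z)\le X(\nu)+L^{2/3}$. The potential $U^\nu$ vanishes outside $B(z,r)$ and is $O(\log L)$ inside.

For $0\le t\le\beta$, apply Lemma 1 to $t\nu$ with $\rho=\ell L^{1/4}$. For $w\in B(z,r)$ it gives
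$$|\pi\ell^2R_{t\nu}(w)-1|\le C\Big(\frac{\rho^2}{r'^2}\chi_{B(z,2r')}(w)+\frac{\rho^2}{r^2}+e^{-\sqrt L/9}\Big).$$
By (6), $|\mathbb E_{t\nu}X(\nu)|\le C\sqrt L\log L$. Integration in $t$ yields $\log\mathbb Ee^{\beta(X(z)-Y(z))}\le C_\beta L^{2/3}$ for every fixed $\beta$.

By Hölder's inequality and Theorem 3, the left side in the proposition is at most $\frac q4\langle\omega,\omega\rangle+O(L^{2/3})$ for each fixed $q>1$. Since $\langle\omega,\omega\rangle=O(L)$, we may let $q\downarrow1$. $\Box$

From now on assume $\operatorname{diam}\Omega\ge2c_1$, where $0<c_1<1$ is fixed. Let $z\in\Omega$ and $r\le t\le1$. For each integer $0\le j<c_1t/r$, choose a point of $\Omega$ at distance $jr$ from $z$. This is possible because $\Omega$ is connected. Let $\omega_{z,t}$ be the uniform probability measure on these points. Note that $\omega_{z,r}=\delta_z$.

This measure is carried by $B(z,t)$, and it gives mass at most $C\rho/t$ to every disk of radius $\rho\ge r$. Consequently
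$$\int\log\max(r,|\zeta-w|)\,d\omega_{z,t}(w)=\log\max(t,|\zeta-z|)+O(1)$$
for all $\zeta$, and hence
$$\langle\omega_{z,t},\omega_{z',t'}\rangle=-\log\max(t,t',|z-z'|)+O(1). \tag{15}$$
Fix one of the measures $\omega_{z,1}$, call it $\omega_*$, and put $Y_*=Y(\omega_*)$. The potential of $\omega_**\sigma_r$ is bounded on $\Sigma$.

**Proposition 2.** *$(Y_*-c_N)/L\to0$ in probability.*

*Proof.* Use (7), (10), the inequality $k_{N+1}(z,z)\ge k_N(z,z)$, and Lemma 1 with $\nu=0$. For $z$ within $r$ of $\Omega$ they give
$$\mathbb Ee^{2X(z)}\asymp\lambda_N\ell^{-2}=e^{2c_N+L}. \tag{16}$$
Fix $z\in\Omega$. Jensen's inequality gives $\mathbb Ee^{2Y(z)}\le Ce^{2c_N+L}$. Theorem 3, applied to $2\delta_z$ and $2\omega_*$, then gives
$$\mathbb Ee^{2Y_*}\le Cr\,e^{2c_N+L}=CL^3e^{2c_N}.$$

For the opposite tail take $\nu=-2\omega_**\sigma_r$. This tilt multiplies the weight by a factor bounded above and below. By their extremal properties, $\lambda_N$ and $k_{N+1}(z,z)$ change by bounded factors. So (16) also holds for $\mathbb E_\nu$. By Proposition 1,
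$$\mathbb Ee^{-2Y_*}=\frac{\mathbb Ee^{2X(z)-2Y_*}}{\mathbb E_\nu e^{2X(z)}}\le e^{-2c_N+o(L)}.$$
Markov's inequality finishes the proof. $\Box$

## 5. Extreme Values

Let $G$ have dimension function $d$. We follow the multiscale method of Kistler [17], in the tilted form used by Lambert and Paquette [6].

Fix an integer $K\ge4$. Put $r_k=r^{k/K}$ and $T=K^{-1}\log(1/r)$, and let $d_k$ be the mean of $d$ over $[(k-1)/K,k/K]$. Then
$$T\sum_{k\le j}d_k=A(j/K)L+o(L).$$

A *chain* ending at $z\in\Omega$ is a sequence of measures $\omega_0=\omega_*$ and $\omega_k=\omega_{\zeta_k,r_k}$, $1\le k\le K$, where $\zeta_k\in\Omega$, $|\zeta_k-z|\le3r_k$ and $\zeta_K=z$. By (15), $\langle\omega_j,\omega_k\rangle=T\min(j,k)+O(1)$. By Theorem 3, the increments $\Delta_k=Y(\omega_k)-Y(\omega_{k-1})$ satisfy
$$\log\mathbb E\exp\sum_k2v_k\Delta_k=T\sum_kv_k^2+O(1) \tag{17}$$
for bounded real $v_k$, uniformly over chains.

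**Proposition 3.** *Fix $v\ge0$ and $\varepsilon>0$. With probability tending to one,*
$$\sup_G(X-Y_*)\le(y(\infty)+\varepsilon)L,\qquad\frac1{|G|}\int_Ge^{2v(X-Y_*)}d^2z\le e^{(2vy(v)-J(v)+\varepsilon)L}.$$

*Proof.* By (b), we can attach a chain to each $z\in G^+$ so that, for $k<K$, the point $\zeta_k$ takes at most $e^{(A(k/K)+o(1))L}$ values. Put $Z_k(z)=Y(\omega_k)-Y_*$ for $k<K$, and $Z_K(z)=X(z)-Y_*$. We claim that, with probability tending to one,
$$Z_j(z)\le T\sum_{k\le j}\sqrt{d_k}+o(L), \tag{18}$$
for all $z\in G^+$ if $j<K$, and for all $z\in G$ if $j=K$.

For any $v\geq0$ put $v_k=\min(v,\sqrt{d_k})$. Summation by parts gives
$$vZ_j=\sum_{k\le j}v_k(Z_k-Z_{k-1})+\sum_{k<j}(v_{k+1}-v_k)Z_k+(v-v_j)Z_j .$$
The coefficients in the last two terms are nonnegative, because $d$ is nondecreasing.

Let $\mathcal G$ be the event that (18) holds at all indices below $j$, and also at $j$ if $v>v_j$. On $\mathcal G$ the last two terms add up to at most
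$$T\sum_{k\le j}(v-v_k)\sqrt{d_k}+o(L)=T\sum_{k\le j}(v-v_k)v_k+o(L).$$
By (17), and by Proposition 1 when $j=K$,
$$\mathbb E\big[\chi_{\mathcal G}\,e^{2vZ_j(z)}\big]\le\exp\Big(T\sum_{k\le j}(2vv_k-v_k^2)+o(L)\Big). \tag{19}$$
This holds for $z\in G^+$, except that we require $z\in G$ when $j=K$ and $v>v_K$.

We prove (18) by induction on $j$. Take $v=\sqrt{d_j}$, so that $\mathcal G$ involves only lower indices. The exponent in (19) is then
$$2vT\sum_{k\le j}\sqrt{d_k}-A(j/K)L+o(L).$$
If $j<K$, sum over the possible values of $\zeta_j$ and apply Markov's inequality. If $j=K$, use (9) to bound $\sup_Ge^{2vZ_K}$ by $C\ell^{-2}\int_{G^+}e^{2vZ_K}$, and note that $\ell^{-2}|G^+|\le e^{(A(1)+o(1))L}$. This proves (18).

Finally, integrate (19) over $G$, with $j=K$ and the given $v$. The sums in (18) and (19), after multiplication by $T/L$, converge to $y(\infty)$ and $2vy(v)-J(v)$ as $N\to\infty$ and then $K\to\infty$. $\Box$

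**Proposition 4.** *Fix $v\ge0$ and $0<\varepsilon<1$. With probability tending to one,*
$$|\{z\in G:X(z)-Y_*\ge(y(v)-\varepsilon)L\}|\ge|G|\,e^{-(J(v)+\varepsilon)L}.$$

*Proof.* Let $\Lambda$ be the set of centers of a maximal disjoint family of disks of radius $r$ in $G$. By (c), $r^2\,\#\Lambda\asymp|G|$. By (b), the fraction of $\Lambda$ within distance $r_k$ of any point is at most $e^{-(A(k/K)+o(1))L}$.

For $z\in\Lambda$ use the chain with all $\zeta_k=z$. Set $v_1=v_2=v_3=0$ and $v_k=\min(v,\sqrt{d_k})$ for $k\ge4$. Define
$$W_z=\sum_k2v_k\Delta_k(z),\qquad\mathcal A_z=\big\{|\Delta_k(z)-v_kT|\le L^{2/3}\text{ for all }k\big\},\qquad\xi_z=\frac{e^{W_z}\chi_{\mathcal A_z}}{\mathbb Ee^{W_z}}.$$
Let $\Xi$ be the average of $\xi_z$ over $\Lambda$.

*First moment.* By (17), the variables $\exp(\pm2L^{-1/2}(\Delta_k-v_kT))$ have bounded means under the law tilted by $e^{W_z}$. So the tilted probability of $\mathcal A_z$ tends to one uniformly in $z$, and $\mathbb E\Xi\to1$.

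*Second moment.* For $z\ne z'$ in $\Lambda$, let $j$ be the least index with $r_j\le|z-z'|$. For $z=z'$ put $j=K$.

Suppose $j\le2$. The charges defining $W_z$ and $W_{z'}$ are neutral and carried by $B(z,r_3)$ and $B(z',r_3)$. Their mutual energy is $O(r_3/r_2)=o(1)$. Theorem 3 gives $\mathbb E\xi_z\xi_{z'}\le1+o(1)$.

Suppose $j\ge3$. On $\mathcal A_{z'}$,
$$W_{z'}\le2T\sum_{k\le j}v_k^2+\sum_{k>j}2v_k\Delta_k(z')+o(L).$$
By (15), the charge of the last sum has mutual energy $O(1)$ with that of $W_z$. Theorem 3 and (17) give
$$\mathbb E\xi_z\xi_{z'}\le\exp\Big(T\sum_{k\le j}v_k^2+o(L)\Big).$$
Pairs with index $j$ form a fraction at most $\exp(-T\sum_{k<j}d_k+o(L))$ of all pairs. Their contribution to $\mathbb E\Xi^2$ is therefore at most
$$\exp\big(T(d_j-d_1-d_2-d_3)+o(L)\big)\le e^{-T+o(L)}\to0 .$$
Thus $\mathbb E\Xi^2\le1+o(1)$, and $\Xi\to1$ in probability.

*Conclusion.* We always have $\xi_z\le\exp(T\sum v_k^2+o(L))$. So, with probability tending to one, $\mathcal A_z$ occurs for a fraction at least $\exp(-T\sum v_k^2-o(L))$ of $\Lambda$. If $K$ is large, this fraction exceeds $e^{-(J(v)+\varepsilon/2)L}$, and each such point satisfies $Y(z)-Y_*\ge(y(v)-\varepsilon/2)L$.

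Now $Y(z)$ is the mean of $X$ over $B(z,r)$, and $X-Y_*\le2L$ on $G$ by Proposition 3. Hence $X-Y_*\ge(y(v)-\varepsilon)L$ on a fraction at least $\varepsilon/6$ of each of these disjoint disks. $\Box$

### 5.1 Proof of Theorem 2

By Proposition 2 we may replace $c_N$ by $Y_*$. Items 1) and 2) follow from Propositions 3 and 4, since $y(\infty)=y(\sqrt2)$. The upper bound in 3) follows from 2) by Chebyshev's inequality. If $y(v)<y(\infty)$, then $y(v')>y(v)$ for every $v'>v$. Apply Proposition 4 with $v'$ and let $v'\downarrow v$ to obtain the lower bound. $\Box$

## 6. Conformal Deformation

We return to the setting of Theorem 1. Write $H(\zeta)=h(e^\zeta)$ and $a(\theta)=|h'(e^{i\theta})|$.

**Proposition 5.** *There is a fixed $\epsilon>0$ such that $h$ is univalent on $|w|\ge e^{-\epsilon s}$. Moreover, $D\subset[-C,C]\times[-Cs,Cs]$, $t_0\asymp s$ and $a(\theta)\asymp s+|\sin\theta|$.*

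*Proof.* The quotient in (4) is a polynomial in $1/w$ and $1/w'$ with bounded coefficients. By the minimum principle, (4) holds for $|w|,|w'|\ge1$. It then holds with $c_0/2$ for $|w|,|w'|\ge e^{-\epsilon s}$, which gives univalence.

On the unit circle $\operatorname{Im}h=s\operatorname{Im}b$. This gives the rectangle and $t_0\le Cs$. The collar $h(\{e^{-\epsilon s}<|w|<1\})$ lies in $D$, and its area is at least $cs$ by Parseval's identity. Finally, $a\ge c_0s$ and $a=2|\sin\theta|+O(s)$. $\Box$

**Lemma 2.** *There is a constant $C_1$ such that, for every $\delta>0$, all points of $D$ at distance more than $C_1\delta$ from $\gamma$ lie in one component of $\{z\in D:\operatorname{dist}(z,\gamma)>\delta\}$.*

The proof is given in Appendix A.

We next recall the computation of $E$ from [2, Lemma 6.3]. The Schwarz function is given by $S(h(w))=\overline{h(1/\bar w)}$. Consider the function equal to $\bar z-p'$ in $D$ and to $S-p'$ outside. It is continuous, vanishes at infinity, and has $\bar\partial$-derivative $\chi_D$. It therefore equals $-2t_0\partial U^\mu$. So $E$ is constant on $D$, and $t_0\partial E=\bar z-S$ outside.

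Let $\phi(z)=\int\log(z-\zeta)\,d\mu(\zeta)$ outside $D$. Since $t_0\phi'=S-p'$, the function $e^{N\phi}$ continues holomorphically to the collar. The function $\widetilde E=V-2\operatorname{Re}\phi$ is the corresponding continuation of $E$ from the exterior. It vanishes on $\gamma$, and
$$t_0\,\partial_u\widetilde E(H(u+i\theta))=4u\operatorname{Re}\big(\overline{H_u}\,H'(u+i\theta)\big),\qquad H_u=\frac1{2u}\int_{-u}^uH'(x+i\theta)\,dx. \tag{20}$$

**Proposition 6.** *After decreasing $\epsilon$, there is a fixed $u_0>0$ such that*
$$N\widetilde E(H(u+i\theta))\ge u^2a(\theta)^2/\ell^2,\qquad-\epsilon s\le u\le u_0 .$$
*The points with $u\ge u_0$ lie at distance at least $c$ from $D$.*

*Proof.* Put $H_0=H'(i\theta)$, so that $|H_0|=a$. By (3), $H'(\zeta)$ equals $2\sinh\zeta$ plus $s$ times a function with bounded derivatives on $|\operatorname{Re}\zeta|\le1$. Hence
$$H'(u+i\theta)=H_0+2\sinh u\cos\theta+O(|u|a),$$
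$$H_u=H_0+O(|u|a),\qquad\operatorname{Re}H_u=\operatorname{Re}H_0+O(|u|s)=O(s).$$
It follows that
$$\operatorname{Re}\big(\overline{H_u}H'(u+i\theta)\big)=a^2(1+O(|u|))+2\sinh u\cos\theta\operatorname{Re}H_u. \tag{21}$$

If $-\epsilon s\le u\le0$, the last term is $O(\epsilon s^2)=O(\epsilon a^2)$.

Now let $u\ge0$. The function $\cos\theta\operatorname{Re}H_0$ has Lipschitz constant $Cs$ in $\theta$. At $\theta=0,\pi$ it equals $\operatorname{Re}h'(\pm1)\ge c_0s$. For small $u$, therefore,
$$\cos\theta\operatorname{Re}H_u\ge s(c_0-Cu-C|\sin\theta|)\ge-Ca^2 .$$
In both cases (21) is at least $a^2/2$ once $\epsilon$ and $u_0$ are small. Integrating (20) gives the first claim.

For $|w|\ge e^{u_0}$ and $|w'|=1$, the quotient in (4) equals $1-1/(ww')+O(s)$. Its modulus is at least $\max(c_0s,\,1-e^{-u_0}-Cs)\ge c$. This gives the second claim. $\Box$

Together with (5), this shows that $E\ge0$ on $\Sigma$ for large $N$. So a deformed ensemble is a uniform droplet ensemble. Since $a^2/\ell^2\ge cNs$, the proposition also shows that (5) holds in a neighborhood of $D$ of small fixed width.

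**Proposition 7.** *$\lambda_N\asymp\ell$, so that $c_N=O(1)$. Moreover, $\mathbb Ee^{2X(z)}\le C/\ell$ for all $z\in\mathbb C$.*

*Proof. Lower bound.* Let $f$ be monic of degree $N$. The function $|f(h)|^2e^{2NU^\mu(h)}|h'|$ is subharmonic on $|w|>1$ and tends to $1$ at infinity. Hence
$$\int_\gamma|f|^2e^{-NV}|dz|\ge2\pi .$$
The coordinates of $\gamma$ are trigonometric polynomials of bounded degree, so they have boundedly many intervals of monotonicity. Thus $\gamma$ has length at most $C\ell$ inside any disk of radius $\ell$. By (10), the last integral is at most $C\ell^{-1}\int_\Sigma|f|^2e^{-NV}$. So $\lambda_N\ge c\ell$.

*Upper bound.* Take a smooth cutoff $\chi$ that rises from $0$ to $1$ as $u$ runs from $-2\epsilon s/3$ to $-\epsilon s/3$. Extend it by $0$ inwards and by $1$ outwards. By conformal invariance we can arrange $\int|\nabla\chi|^2\le C/s$.

Solve $\bar\partial\psi=e^{N\phi}\bar\partial\chi$ by (11). Then $\chi e^{N\phi}-\psi$ is a monic polynomial of degree $N$. Since $\widetilde E\ge0$ in the collar,
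$$\int_\Sigma|\psi|^2e^{-NV}\le C\ell^2/s\le C\ell .$$
By Proposition 6, (5) and the bound $|H'|^2\le C(a^2+u^2)$,
$$\int_\Sigma\chi^2e^{-N\widetilde E}\,d^2z\le C\int_{-\epsilon s}^{u_0}\int_0^{2\pi}(a^2+u^2)e^{-u^2a^2/\ell^2}\,d\theta\,du+\frac CN\le C\ell .$$
For the term $a^2$, integrate first in $u$. For the term $u^2$, integrate first in $\theta$ and use $a\ge c|\sin\theta|$. Hence $\lambda_N\le C\ell$.

Finally, (7) and (10) give $\mathbb Ee^{2X}\le C/\ell$ on $\overline D$. Outside $\overline D$ this function is bounded and subharmonic, so the maximum principle extends the bound. $\Box$

### 6.1 Proof of Theorem 1

By Proposition 5,
$$L=\Big(\frac{1+\alpha}2+o(1)\Big)\log N,\qquad s=\ell^{x_*+o(1)},\qquad x_*=\frac{2\alpha}{1+\alpha}.$$
Let $\mathcal B$ be the $2\ell(\log N)^4$-neighborhood of $\gamma$. Since $\gamma$ has bounded length, $|\mathcal B|\le C\ell(\log N)^4$. This is $o(s)$, because $Ns\ge(\log N)^9$. It follows that $\mu(G)\to1$ and that condition (c) holds.

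By Lemma 2, $G^+$ lies in one bulk component. Its diameter is bounded below, because $G$ has area at least $cs$ and lies in a strip of height $Cs$. This is condition (a).

For $t\le1$, the rectangle of Proposition 5 is covered by $C\max(1/t,s/t^2)$ disks of radius $t$. Any such disk contains a fraction at most $Ct\min(t,s)/s$ of $G$. So (b) holds, with
$$d=1\ \text{ on }[0,x_*),\qquad d=2\ \text{ on }[x_*,1].$$
For this dimension function,
$$\frac{y(v)L}{\log N}\to\alpha\min(v,1)+\frac{1-\alpha}2\min(v,\sqrt2),\qquad\frac{J(v)L}{\log N}\to\alpha\min(v^2,1)+\frac{1-\alpha}2\min(v^2,2).$$
Theorem 2 and Proposition 7 now give item 2), with $\beta=2v$. They give item 3) on eliminating $v$, since the level sets are monotone and the exponent is continuous. They also give item 1) with $\mathbb C$ replaced by $G$.

It remains to bound $X$ outside $G$. By the maximum principle, the maximum of $X$ is attained in $\overline D$. By (9) and Proposition 7,
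$$\mathbb E\sup_{\overline D\setminus G}e^{2X}\le\frac C{\ell^2}\int_{\mathcal B}\mathbb Ee^{2X}d^2z\le\frac{C(\log N)^4}{\ell^2}.$$
So, with probability tending to one, $X\le L+o(L)$ on $\overline D\setminus G$. Since $(1+\alpha)/2\le m_\alpha$, item 1) follows. $\Box$

## 7. Examples

### 7.1 The Elliptic Ginibre Ensemble

Let $\tau=1-s$ and $h(w)=w+\tau/w$. Then (4) holds with $c_0=1$. Up to a constant,
$$V(z)=\frac{|z|^2-\tau\operatorname{Re}z^2}{1-\tau^2}.$$
With $\Sigma=\mathbb C$, the density (1) is the eigenvalue law of $\sqrt{(1+\tau)/2}\,M_1+i\sqrt{(1-\tau)/2}\,M_2$. Here $M_1,M_2$ are independent GUE matrices with limiting spectrum $[-2,2]$.

This matrix has norm at most $5$ with probability tending to one. We may therefore take $\Sigma=\overline{B(0,5)}$, at a cost $o(1)$ in total variation. The right side of (20) equals
$$4\sinh u\,\big[(1-\tau)(e^u-\tau e^{-u})\cos^2\theta+(1+\tau)(e^u+\tau e^{-u})\sin^2\theta\big],$$
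which is positive for all $u>0$. So (5) follows from Proposition 6. Theorem 1 thus holds for the elliptic Ginibre ensemble whenever $1-\tau=N^{-\alpha+o(1)}$ and $(\log N)^9/N\le1-\tau\le1$.

### 7.2 A Cubic Potential

Let $h(w)=w+(1-s)w^{-1}+\kappa sw^{-2}$, with $\kappa$ real and $|\kappa|<1/2$. Then (4) holds with $c_0=1-2|\kappa|$. On the unit circle,
$$\operatorname{Re}h=2\cos\theta+O(s),\qquad\operatorname{Im}h=s\sin\theta\,(1-2\kappa\cos\theta).$$
As $s\to0$, the measure $\mu$ converges to $\frac1{2\pi}(1-\kappa x)\sqrt{4-x^2}\,dx$. This is the borderline rate $t_3\asymp s$, which the semicircle theorem of [3] excludes. The limiting density depends on $\kappa$, but the exponents of Theorem 1 do not.

### 7.3 Potentials of Growing Degree

*Every nondecreasing $d:[0,1]\to[1,2]$ is, along a sequence of values of $N$, the dimension function of sets $G$ with $\mu(G)\to1$ in ensembles with Elbau–Felder potentials.*

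Let $q\to\infty$ through odd integers. For $1\le k\le q$ put
$$e_k=\lfloor qA(k/q)\rfloor-\lfloor qA((k-1)/q)\rfloor\in\{1,2\}.$$
Start from the unit square. At step $k$, divide every square into $q^2$ equal squares. Keep them all if $e_k=2$, and keep only the middle row and column if $e_k=1$.

The squares of each generation are connected through common sides. Those of the last generation have side $\varepsilon=q^{-q}$. The number $n_k$ of squares of generation $k$ satisfies $\log n_k=(A(k/q)+o(1))\log(1/\varepsilon)$, and each of them contains the same number of final squares.

Join the centers of adjacent final squares by segments so as to form a spanning tree. Its closed $\varepsilon/8$-neighborhood is a continuum with connected complement. Take a nearby level curve of the exterior Riemann map and truncate its Laurent series. This gives a simple analytic polynomial curve whose interior $D$ contains that neighborhood and lies in the $(1+1/q)\varepsilon/8$-neighborhood of the tree.

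Formula (20) holds for this curve as well. It shows that $E\ge0$ on a thin neighborhood $\Sigma$ of $\overline D$. Take $N=n_qq^{10}$. Then $\ell\asymp\varepsilon q^{-5}$, $L\sim q\log q$ and $r=o(\varepsilon/q)$.

Let $G$ be the $(1-1/q)\varepsilon/8$-neighborhood of the tree. It is connected, is a union of disks of radius $r$, and has area of order $\varepsilon^2$ in each final square. So it satisfies (a)–(c), and $\mu(G)\to1$.

By Theorem 2, the limiting free energy $\Phi(\beta)=\beta y(\beta/2)-J(\beta/2)$ has right second derivative
$$\Phi''(\beta)=\tfrac12\,\big|\{x\in[0,1]:d(x)>\beta^2/4\}\big| .$$
A step function $d$ with $k$ values therefore produces exactly $k$ freezing transitions, at any prescribed points of $[2,2\sqrt2]$. A continuous, strictly increasing $d$ makes the field freeze gradually over an interval of temperatures.

## 8. Conclusion

Along the deformation from normal to Hermitian ensembles, the characteristic polynomial has Hermitian extremes on large scales and Ginibre extremes on small scales. To leading order, its maximum and its bulk free energy are the convex combinations of the two known answers, with weights $\alpha$ and $1-\alpha$. The proof rests on screening, which fixes the mean potential, up to a constant, along any path in the bulk.

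Screening requires a droplet several eigenvalues thick. We have therefore not treated $Ns<(\log N)^9$, a range that contains the weakly non-Hermitian regime of [18, 19]. We have also not identified the corrections of order $\log\log N$ to the maximum. We expect each of the two ranges of scales to contribute its own correction.

## Appendix A. Proof of Lemma 2

Let $\zeta=h(w)$ and $\zeta'=h(w')$ lie on $\gamma$. By (4), $|w-w'|\le|\zeta-\zeta'|/(c_0s)$. Since $\operatorname{Im}h=s\operatorname{Im}b$ on the circle, $\zeta$ and $\zeta'$ are joined by an arc of $\gamma$ on which the imaginary part varies by at most $C|\zeta-\zeta'|$.

Let $\mathcal U$ be the open $2\delta$-neighborhood of $\gamma$, and let $\Gamma$ be a loop in $\mathcal U$. Cut $\Gamma$ into arcs of diameter less than $\delta$. Join their endpoints by segments to nearest points of $\gamma$, and join consecutive nearest points by arcs of $\gamma$ as above. This expresses $\Gamma$ as the sum of a loop in $\gamma$ and of loops in $\mathcal U$, each of the latter lying in a horizontal strip of height $C_2\delta$.

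Suppose a loop of the second kind winds around a point $z$. Then $z$ lies in its strip, and the vertical line through $z$ meets the loop. So $\operatorname{dist}(z,\gamma)\le(C_2+2)\delta$.

Put $C_1=C_2+2$, and let $z,z'\in D$ be at distance more than $C_1\delta$ from $\gamma$. By the above, every loop in $\mathcal U$ has the same winding number about $z$ and $z'$. Hence $(\zeta-z)/(\zeta-z')$ has a continuous logarithm on $\mathcal U$.

Eilenberg's criterion [20] states that a compact set on which this function has a continuous logarithm does not separate $z$ from $z'$. Applying it to the closed $\delta$-neighborhood of $\gamma$ proves the lemma. $\Box$
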